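\documentclass[a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsthm,amssymb,amsmath,dsfont}
\newtheorem{rem}{Remark}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathds{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\numberwithin{equation}{section}

\title{Second-order conditions for the time crisis problem\\ without the transverse crossing assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The time crisis problem asks for a trajectory of a control system that spends as little time as possible outside a set $K$. We study it over a finite horizon, with a terminal cost, $C^2$ data, and a compact control set whose active constraints are uniformly independent. Bayen and Pfeiffer obtained second-order necessary conditions for trajectories that meet the boundary of $K$ only at finitely many transverse crossings. We prove such conditions for an arbitrary contact set, with possibly singular multipliers and an envelope term. We then introduce a regularity condition, weaker than transversality, which allows boundary arcs and tangential contacts but keeps both endpoints off the boundary. Under this condition, the multiplier is normal and unique, and the quadratic form is nonnegative on an enlarged critical cone. If in addition the Hamiltonian satisfies a quadratic growth condition and a Legendre condition, we obtain a necessary and sufficient condition for strong local optimality with quadratic growth.
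\end{abstract}

\section{Introduction}

Consider a control system
\begin{equation}\label{sys}
\dot x=f(x,u),\qquad x(0)=x_0,\qquad u(t)\in U,
\end{equation}
and a closed set $K\subset\R^n$. The \emph{time crisis problem} with horizon $T$ and terminal cost $\phi$ is
\begin{equation}\label{TC}
\inf_{u(\cdot)}\ J_T(u):=\phi(x_u(T))+\int_0^T\one_{K^c}(x_u(t))\dd t, \tag{TC}
\end{equation}
where $x_u$ solves \eqref{sys}. It goes back to Doyen and Saint-Pierre \cite{DSP}. A trajectory may leave $K$, but it pays for the duration of each excursion, or \emph{crisis}. Moving along the boundary of $K$ is free, so one must expect optimal trajectories to have boundary arcs.

The discontinuity of the integrand was first handled with the hybrid maximum principle, for trajectories that cross the boundary transversally \cite{BR}. At first order, this restriction has since been relaxed. Bayen, Boumaza and Rapaport \cite{BBR} replace it by a boundedness condition along a regularization scheme. Aseev \cite{As18,As21} obtains first-order conditions by approximation, for differential inclusions whose cost contains the characteristic function of an open set.

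At second order, the closest work is that of Bayen and Pfeiffer \cite{BP}. They assume that the optimal trajectory meets the boundary only at finitely many transverse crossings, at which the control has one-sided limits. They show that there is a unique normalized Pontryagin multiplier, and that its quadratic form is nonnegative on the strict critical cone \cite[Theorems 4.1, 5.1 and 5.2]{BP}. They obtain no sufficient condition for \eqref{TC}, see \cite[Remark 4.2]{BP}. Necessary and sufficient second-order conditions are available for state-constrained problems \cite{BDP1,BDP2,BH} and for piecewise regular extremals of problems that are smooth in the state \cite{AM}. They do not apply directly to \eqref{TC}, where a trajectory close to a boundary arc may have any number of additional crises. We know of no earlier second-order condition for \eqref{TC} at a non-transverse trajectory.

The purpose of this article is to remove the transversality assumption from the second-order theory, and to add sufficient conditions. The data are of class $C^2$, the set $U$ is compact, and the control constraints satisfy the linear independence condition (H1) below. We prove the following.
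\begin{itemize}
\item Every local minimum satisfies second-order necessary conditions, whatever its contact set (Theorem \ref{thm-gen}). They hold along bounded critical directions satisfying two admissibility conditions. They contain an envelope term, and the multiplier may be singular.
\item Under a regularity condition (H2), the multiplier is normal and unique, and the quadratic form is nonnegative on the whole critical cone (Theorem \ref{thm-reg}). Condition (H2) allows boundary arcs, infinite contact sets and merely measurable controls. As in \cite{BP}, the endpoints must lie off the boundary. This theorem contains the result of \cite{BP}, and it is strictly stronger even for transverse trajectories (Section \ref{sec-ex2}).
\item Suppose that the trajectory stays in $K$ during finitely many nondegenerate time intervals, that its endpoints are off the boundary, and that the Hamiltonian of a normal multiplier satisfies a quadratic growth condition and a Legendre condition. Then positivity of the quadratic form on a subcone implies strong local optimality with quadratic growth (Theorem \ref{thm-suff}). Under (H2) and the same conditions on the Hamiltonian, the converse holds (Theorem \ref{thm-nogap}).
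\end{itemize}

The proofs compare \eqref{TC} with a smooth state-constrained problem (P). The main step is Lemma \ref{lem-chord}: additional crises of total duration $\ell$ can be replaced by chords, which saves $\ell$ in the cost and creates errors of order $\ell^2$ only. For trajectories with the finite structure just described and without singular multiplier, it follows that local optimality for \eqref{TC} and for (P) are equivalent (Theorem \ref{thm-exact}).

The other tools are borrowed. Treating the speed of time as a control is the $v$-change of Dubovitskii and Milyutin (see \cite{Dm}), whose piecewise affine version is used in \cite{BP}. Relaxation is used in \cite{BDP1} to reach Pontryagin multipliers, and second-order variational equations with measurable controls are used in \cite{Ho}. The envelope term is due to Kawasaki \cite{Ka}. The truncation argument in Theorem \ref{thm-reg} comes from the theory of polyhedric sets \cite{Mi}. The separate treatment of small and large control variations follows \cite{BDP2,BO}.

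Section \ref{sec-form} states the assumptions, and Section \ref{sec-ref} relates \eqref{TC} to (P). Necessary conditions are proved in Section \ref{sec-nec} and sufficient conditions in Section \ref{sec-suff}. Section \ref{sec-ex} contains two examples.

\section{Statement of the problem and assumptions}\label{sec-form}

Fix $T>0$ and $x_0\in\R^n$. We write $\|\cdot\|_q$ for the norm of $L^q(0,T)$ and $|A|$ for the Lebesgue measure of a set $A$. The maps $f:\R^n\times\R^m\to\R^n$, $\phi,g:\R^n\to\R$ and $c:\R^m\to\R^l$ are of class $C^2$, and
\[
K=\{x\;;\;g(x)\le0\},\qquad U=\{u\;;\;c_i(u)\le 0,\ 1\le i\le l\}.
\]
We assume that $U$ is non-empty and compact and that $|f(x,u)|/(1+|x|)$ is bounded on $\R^n\times U$. No convexity is needed. The set of measurable controls $u:[0,T]\to U$ is denoted by $\cU$.

We fix $\bar u\in\cU$, not necessarily optimal, and set $\bar x:=x_{\bar u}$, $\bar J:=J_T(\bar u)$ and $\bar g:=g\circ\bar x$. We use the following subsets of $[0,T]$:
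\[
O:=\{\bar g>0\},\qquad Z:=\{\bar g\le0\},\qquad \Gamma:=\{\bar g=0\}.
\]
We call $\Gamma$ the \emph{contact set}.

\begin{defi}
Let $\kappa\ge0$. The control $\bar u$ is a \emph{local minimum with modulus $\kappa$} if there is $\eta>0$ such that
\[
J_T(u)\ge\bar J+\kappa\|x_u-\bar x\|_\infty^2
\]
for all $u\in\cU$ with $\|u-\bar u\|_1<\eta$. It is a \emph{strong minimum with modulus $\kappa$} if the same holds with the condition $\|x_u-\bar x\|_\infty<\eta$ in place of $\|u-\bar u\|_1<\eta$.
\end{defi}

A global solution is a strong minimum with modulus $0$, and a strong minimum is a local one. For $\delta>0$, let $I^\delta(t):=\{i\;;\;c_i(\bar u(t))\ge-\delta\}$. The linear independence condition of \cite{BP} is assumed throughout.

\begin{itemize}
\item[(H1)] There is $\delta>0$ such that $\big|\sum_{i\in I^\delta(t)}\xi_i\nabla c_i(\bar u(t))\big|\ge\delta|\xi|$ for a.e.\ $t$ and all $\xi\in\R^{I^\delta(t)}$.
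\end{itemize}
The next condition is assumed only where stated. The symbol $[t]$ stands for evaluation along the reference process, for instance $f[t]=f(\bar x(t),\bar u(t))$.
\begin{itemize}
\item[(H2)] One has $0,T\notin\Gamma$. There are $\delta>0$ and $(e,e_0)\in L^\infty(0,T;\R^m\times\R)$ such that, for a.e.\ $t$ with $|\bar g(t)|\le\delta$,
\begin{equation}\label{H2}
\nabla g(\bar x(t))\cdot\big(D_uf[t]e(t)+e_0(t)f[t]\big)=1,\qquad
Dc_i(\bar u(t))e(t)=0\quad\forall i\in I^\delta(t).
\end{equation}
\end{itemize}
Both conditions persist when $\delta$ decreases, so we use the same $\delta$ in both.

\begin{rem}\label{rem-H2}
{\rm(i)} In \cite{BP}, $\Gamma$ is a finite subset of $(0,T)$, at whose points $\bar u$ has one-sided limits with $\nabla g\cdot f\ne0$. Then {\rm(H2)} holds with $e=0$ and $e_0=1/(\nabla g(\bar x)\cdot f[\cdot])$ near $\Gamma$.

{\rm(ii)} Let $0,T\notin\Gamma$. Suppose that at each $(x,u)\in\bar x(\Gamma)\times U$ with $\nabla g(x)\cdot f(x,u)=0$, the vector $D_uf(x,u)^\top\nabla g(x)$ and the gradients of the constraints active at $u$ are linearly independent. Then \eqref{H2} has a bounded solution near each point of the compact set $\bar x(\Gamma)\times U$, for $\delta$ small. A finite covering gives {\rm(H2)}, with no restriction on the shape of $\Gamma$ or the regularity of $\bar u$.
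\end{rem}

\begin{defi}
The trajectory $\bar x$ has a \emph{finite structure} if $0,T\notin\Gamma$ and $Z$ is a finite, possibly empty, union of compact intervals of positive length. The boundary points $\bar\tau_1<\dots<\bar\tau_r$ of $Z$ in $(0,T)$ are then called \emph{junction times}.
\end{defi}

A finite structure does not restrict the contacts that take place in the interior of $Z$. We now introduce the Hamiltonian $H(x,p,u):=p\cdot f(x,u)$ and the augmented Hamiltonian $H^a(x,p,u,\nu):=H(x,p,u)+\nu\cdot c(u)$.

\begin{defi}
Let $\alpha\ge0$, let $\mu$ be a finite nonnegative Borel measure on $\Gamma$, and let $p$ be the solution of
\begin{equation}\label{costate}
p(t)=\alpha\nabla\phi(\bar x(T))+\int_t^TD_xf[s]^\top p(s)\dd s+\int_{(t,T]}\nabla g(\bar x(s))\dd\mu(s).
\end{equation}
The pair $\lambda=(\alpha,\mu)$ is a \emph{(Pontryagin) multiplier} if it is non-zero and
\begin{gather}
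H[t]\le H(\bar x(t),p(t),u)\quad\text{for a.e.\ $t$ and all $u\in U$},\label{min}\\
t\mapsto H[t]+\alpha\one_O(t)\quad\text{is a.e.\ equal to a constant}.\label{const}
\end{gather}
It is \emph{singular} if $\alpha=0$ and \emph{normal} if $\alpha=1$.
\end{defi}

By \eqref{min}, (H1) and the Karush--Kuhn--Tucker theorem, a multiplier determines a unique $\nu\in L^\infty(0,T;\R^l)$ such that
\begin{equation}\label{kkt}
\nu(t)\ge0,\qquad\nu(t)\cdot c(\bar u(t))=0,\qquad D_uH^a[t]=0\qquad\text{for a.e.\ }t.
\end{equation}
If $\dot z=D_xf[t]z+b$ with $z(0)=0$ and $b\in L^1$, integration by parts with \eqref{costate} gives
\begin{equation}\label{dual}
\alpha\nabla\phi(\bar x(T))\cdot z(T)+\int_\Gamma\nabla g(\bar x)\cdot z\dd\mu=\int_0^Tp\cdot b\dd t.
\end{equation}

\section{Reformulation as a state-constrained problem}\label{sec-ref}

\subsection{Changes of time}

Let $V:=\{v\in L^\infty(0,T)\;;\;\int_0^Tv=0\}$. For $v\in V$ with $\|v\|_\infty\le1/2$, the map $\pi_v(s):=s+\int_0^sv$ is a bi-Lipschitz bijection of $[0,T]$. Given $u\in\cU$, let $y_{u,v}$ solve
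\begin{equation}\label{sysy}
\dot y=(1+v)f(y,u),\qquad y(0)=x_0.
\end{equation}
All these trajectories stay in a fixed ball and share a Lipschitz constant. The trajectory of \eqref{sys} for the control $u\circ\pi_v^{-1}$ is $y_{u,v}\circ\pi_v^{-1}$, hence
\begin{equation}\label{Jchange}
J_T(u\circ\pi_v^{-1})=\phi(y_{u,v}(T))+\int_{\{g(y_{u,v})>0\}}(1+v)\dd s.
\end{equation}
Composition with $\pi_v^{\pm1}$ has norm at most $2$ on $L^1$. Approximating $\bar u$ in $L^1$ by continuous functions, we deduce that
\begin{equation}\label{compo}
\|u\circ\pi_v^{\pm1}-\bar u\|_1\to0\qquad\text{as}\quad\|u-\bar u\|_1+\|v\|_\infty\to0.
\end{equation}
The auxiliary problem, in which the sets $O$ and $Z$ are fixed, is
\begin{equation}\label{P}
\inf_{u,v}\ \Psi(u,v):=\phi(y_{u,v}(T))+\int_O(1+v)\dd s\qquad\text{s.t.}\quad g(y_{u,v}(s))\le0\quad\forall s\in Z.\tag{P}
\end{equation}

\begin{defi}\label{def-P}
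The pair $(\bar u,0)$ is a local minimum of \eqref{P} with modulus $\kappa\ge0$ if there is $\eta\in(0,1/2)$ such that
\begin{equation}\label{growthP}
\Psi(u,v)\ge\bar J+\kappa\|y_{u,v}-\bar x\circ\pi_v\|_\infty^2
\end{equation}
for all feasible $(u,v)\in\cU\times V$ with $\|u-\bar u\|_1+\|v\|_\infty<\eta$.
\end{defi}

\begin{prop}\label{prop-easy}
If $\bar u$ is a local minimum of \eqref{TC} with modulus $\kappa$, then $(\bar u,0)$ is a local minimum of \eqref{P} with modulus $\kappa$.
\end{prop}

\begin{proof}
If $(u,v)$ is feasible, then $\{g(y_{u,v})>0\}\subset O$, and \eqref{Jchange} gives $J_T(u\circ\pi_v^{-1})\le\Psi(u,v)$. We conclude with \eqref{compo}.
\end{proof}

\subsection{Relaxed variations}

Let $\cY$ be the set of relaxed controls, that is, of measurable maps $\sigma$ from $[0,T]$ to the probability measures on $U$. It contains $\cU$. We set
\[
f(y,\sigma(s)):=\int_Uf(y,u)\,\sigma(s)(\mathrm du),\qquad\dist(\sigma):=\int_0^T\!\!\int_U|u-\bar u(s)|\,\sigma(s)(\mathrm du)\dd s,
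\]
and define $y_{\sigma,v}$ and $\Psi(\sigma,v)$ as above.

\begin{lem}\label{lem-relax}
Let $(\bar u,0)$, $\kappa$ and $\eta$ be as in Definition \ref{def-P}. Then \eqref{growthP} holds for all $(\sigma,v)\in\cY\times V$ such that $\dist(\sigma)+\|v\|_\infty<\eta$ and $g(y_{\sigma,v})<0$ on $Z$.
\end{lem}

\begin{proof}
By the density theorem for relaxed controls \cite[Theorem IV.2.6]{Wa}, there are $u_j\in\cU$ such that $\int\psi(s,u_j(s))\dd s\to\iint\psi(s,u)\,\sigma(s)(\mathrm du)\dd s$ for every bounded Carath\'eodory function $\psi$. Thus $\|u_j-\bar u\|_1\to\dist(\sigma)$, and $y_{u_j,v}\to y_{\sigma,v}$ uniformly by Gronwall's lemma. As $Z$ is compact, $(u_j,v)$ is feasible for large $j$, and we pass to the limit in \eqref{growthP}.
\end{proof}

A \emph{variation} is a triple $\xi=(a,\sigma,v)\in\R_+\times\cY\times V$. We associate with it the solution $z_\xi$ of
\[
\dot z=D_xf[s]z+a\big(f(\bar x,\sigma)-f[s]\big)+vf[s],\qquad z(0)=0,
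\]
and the quantities
\[
L_\xi:=\nabla\phi(\bar x(T))\cdot z_\xi(T)+\int_Ov\dd s,\qquad\zeta_\xi:=\nabla g(\bar x)\cdot z_\xi.
\]
Since $\cY$ is convex, the pairs $(L_\xi,\zeta_\xi)$ form a convex cone.

\begin{lem}\label{lem-mix}
Let $(\sigma_k,v_k)\in\cY\times V$ satisfy $\dist(\sigma_k)+\|v_k\|_\infty\to0$, and let $0<\eps_k\to0$. Given a variation $\xi=(a,\sigma,v)$, set $\sigma_k':=(1-a\eps_k)\sigma_k+a\eps_k\sigma$ and $v_k':=v_k+\eps_kv$. Then
\[
y_{\sigma_k',v_k'}=y_{\sigma_k,v_k}+\eps_kz_\xi+o(\eps_k)\ \text{ uniformly},\qquad
\Psi(\sigma_k',v_k')=\Psi(\sigma_k,v_k)+\eps_kL_\xi+o(\eps_k).
\]
\end{lem}

\begin{proof}
Both $y_k:=y_{\sigma_k,v_k}$ and $y_k':=y_{\sigma_k',v_k'}$ tend uniformly to $\bar x$. The function $z_k:=(y_k'-y_k)/\eps_k$ solves $\dot z_k=A_kz_k+b_k$, where
\begin{align*}
A_k&=(1+v_k)\int_0^1D_xf\big(y_k+t(y_k'-y_k),\sigma_k\big)\dd t,\\
b_k&=a(1+v_k)\big(f(y_k',\sigma)-f(y_k',\sigma_k)\big)+vf(y_k',\sigma_k').
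\end{align*}
These coefficients are bounded and converge in $L^1$ to those of the equation of $z_\xi$. Hence $z_k\to z_\xi$ uniformly, which gives both expansions.
\end{proof}

\begin{lem}\label{lem-sep}
{\rm(i)} Let $(q_0,q)\in\R\times C(\Gamma)$. Suppose that no variation satisfies both $q_0+L_\xi<0$ and $q+\zeta_\xi<0$ on $\Gamma$. Then some multiplier satisfies $\alpha q_0+\int q\dd\mu\ge0$.

{\rm(ii)} If there is no singular multiplier, some variation satisfies $\zeta_\xi<0$ on $\Gamma$.
\end{lem}

\begin{proof}
(i) We separate the convex set of the pairs $(q_0+L_\xi,q+\zeta_\xi)$ from the open negative cone of $\R\times C(\Gamma)$. This gives a non-zero pair $(\alpha,\mu)\ge0$ such that $\alpha(q_0+L_\xi)+\int(q+\zeta_\xi)\dd\mu\ge0$ for all $\xi$. The pairs $(L_\xi,\zeta_\xi)$ form a cone. Therefore $\alpha q_0+\int q\dd\mu\ge0$ and, by \eqref{dual},
\[
0\le\alpha L_\xi+\int_\Gamma\zeta_\xi\dd\mu=\int_0^T\Big(a\big(H(\bar x,p,\sigma)-H[s]\big)+v\big(H[s]+\alpha\one_O\big)\Big)\dd s.
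\]
The choice $a=0$ gives \eqref{const}. For \eqref{min}, take $v=0$, and let $\sigma$ be equal to a point of a countable dense subset of $U$ on an arbitrary measurable set and to $\bar u$ elsewhere.

(ii) Otherwise, the same separation in $C(\Gamma)$ produces a multiplier with $\alpha=0$.
\end{proof}

\subsection{Removal of the additional crises}

A competitor for \eqref{TC} may have more crises than $\bar x$, and then no change of time makes it feasible for \eqref{P}. Additional crises of total duration $\ell$ may violate the constraint by an amount of order $\ell$. The next lemma reduces the violation to order $\ell^2$. When $\bar x$ has a finite structure, we denote by $V_0$ the finite-dimensional space of those $v\in V$ that are constant on each component of $(0,T)\setminus\{\bar\tau_1,\dots,\bar\tau_r\}$.

\begin{lem}\label{lem-chord}
Assume that $\bar x$ has a finite structure. Let $u_k\in\cU$ satisfy $\|u_k-\bar u\|_1\to0$ and $\limsup J_T(u_k)\le\bar J$. For large $k$, there are $v_k\in V_0$, an open set $S_k\subset Z$, and $\sigma_k\in\cY$ equal to $u_k\circ\pi_{v_k}$ outside $S_k$, with the following properties. Set $\ell_k:=\int_{S_k}(1+v_k)\dd s$ and $y_k:=y_{\sigma_k,v_k}$. Then $\ell_k+\|v_k\|_\infty+\dist(\sigma_k)\to0$ and, for some $M$ independent of $k$,
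\begin{gather}
\|y_k-x_{u_k}\circ\pi_{v_k}\|_\infty\le M\ell_k,\label{ch1}\\
g(y_k)\le M\ell_k^2\quad\text{on }Z,\label{ch2}\\
\Psi(\sigma_k,v_k)\le J_T(u_k)-\ell_k+M\ell_k^2.\label{ch3}
\end{gather}
\end{lem}

\begin{proof}
\emph{Step 1: the change of time.} Let $O_k:=\{g(x_{u_k})>0\}$. Since $x_{u_k}\to\bar x$ uniformly, each compact subset of $O$ lies in $O_k$ for large $k$. The assumption on the cost gives $\limsup|O_k|\le|O|$. Hence $|O_k\setminus O|\to0$.

Let $A$ be a component of $O$, and let $A_k$ be the component of $O_k$ that contains the midpoint of $A$. Each compact subinterval of $A$ lies in $A_k$ for large $k$. On each side, $A$ either contains an endpoint of $[0,T]$ or is adjacent to an interval of $Z$ of positive length. As $|O_k\setminus O|\to0$, the endpoints of $A_k$ converge to those of $A$. We obtain in this way times $\tau_j^k\to\bar\tau_j$.

Let $v_k\in V_0$ be defined by $\pi_{v_k}(\bar\tau_j)=\tau_j^k$ for all $j$, so that $\|v_k\|_\infty\to0$. Set $\tilde u_k:=u_k\circ\pi_{v_k}$ and $\tilde y_k:=x_{u_k}\circ\pi_{v_k}=y_{\tilde u_k,v_k}$. The function $g(\tilde y_k)$ is positive on $O$ and vanishes at the junction times. Define
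\[
S_k:=\{s\in Z\;;\;g(\tilde y_k(s))>0\}.
\]
For large $k$, this set contains neither $0$ nor $T$, because $0,T\notin\Gamma$. It is thus a countable union of disjoint open intervals $S_k^i$. On each of them $v_k$ is constant, and $g(\tilde y_k)$ vanishes at both ends. By \eqref{Jchange},
\begin{equation}\label{Jsplit}
J_T(u_k)=\Psi(\tilde u_k,v_k)+\ell_k.
\end{equation}
Since $\Psi(\tilde u_k,v_k)\to\bar J$, we get $\ell_k\to0$. Note also that $|S_k|\le2\ell_k$.

\emph{Step 2: the chords.} Let $\sigma_k:=\tilde u_k$ outside $S_k$. On $S_k^i$, let $\sigma_k$ be constant, equal to the image under $\tilde u_k$ of the normalized Lebesgue measure of $S_k^i$. By \eqref{compo},
\[
\dist(\sigma_k)\le\|\tilde u_k-\bar u\|_1+|S_k|\operatorname{diam}U\to0.
\]
Replace the derivative of $\tilde y_k$ on each $S_k^i$ by its mean value over $S_k^i$, and let $\hat y_k$ be the primitive of the resulting function with $\hat y_k(0)=x_0$. Then $\hat y_k=\tilde y_k$ outside $S_k$. On $S_k^i$, the function $\hat y_k$ describes a segment of length $O(|S_k^i|)$ whose ends lie in $\{g=0\}$. Since $g$ is of class $C^2$,
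\begin{equation}\label{chord}
|\hat y_k-\tilde y_k|=O(|S_k^i|)\quad\text{and}\quad|g(\hat y_k)|=O(|S_k^i|^2)\qquad\text{on }S_k^i,
\end{equation}
with constants independent of $i$ and $k$.

The defect $\frac{\mathrm d}{\mathrm ds}\hat y_k-(1+v_k)f(\hat y_k,\sigma_k)$ vanishes a.e.\ outside $S_k$. At $s\in S_k^i$, it equals
\[
\frac{1+v_k(s)}{|S_k^i|}\int_{S_k^i}\Big(f\big(\tilde y_k(t),\tilde u_k(t)\big)-f\big(\hat y_k(s),\tilde u_k(t)\big)\Big)\dd t=O(|S_k^i|).
\]
Its $L^1$ norm is therefore $O(\sum_i|S_k^i|^2)=O(\ell_k^2)$, and Gronwall's lemma gives $\|y_k-\hat y_k\|_\infty=O(\ell_k^2)$. Together with \eqref{chord}, this proves \eqref{ch1} and \eqref{ch2}. Finally $\hat y_k(T)=\tilde y_k(T)$, so \eqref{ch3} follows from \eqref{Jsplit}.
\end{proof}

\begin{thm}\label{thm-exact}
Assume that $\bar x$ has a finite structure and that there is no singular multiplier. Let $\kappa\ge0$. Then $\bar u$ is a local minimum of \eqref{TC} with modulus $\kappa$ if and only if $(\bar u,0)$ is a local minimum of \eqref{P} with modulus $\kappa$.
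\end{thm}

\begin{proof}
One implication is Proposition \ref{prop-easy}. For the other, suppose that $u_k\to\bar u$ in $L^1$ and
\begin{equation}\label{bad}
J_T(u_k)<\bar J+\kappa\|x_{u_k}-\bar x\|_\infty^2.
\end{equation}
We apply Lemma \ref{lem-chord}. If $\ell_k=0$, then $(u_k\circ\pi_{v_k},v_k)$ is feasible and violates \eqref{growthP}. Hence $\ell_k>0$ for large $k$.

By Lemma \ref{lem-sep}(ii) and scaling, there is a variation with $\zeta_\xi\le-M-1$ on a neighborhood of $\Gamma$. Apply Lemma \ref{lem-mix} with $\eps_k=\ell_k^2$, and let $y_k':=y_{\sigma_k',v_k'}$. By \eqref{ch2}, we have $g(y_k')\le-\ell_k^2+o(\ell_k^2)$ at the points of $Z$ in this neighborhood. On the rest of $Z$, the function $\bar g$ is bounded above by a negative constant. Thus $g(y_k')<0$ on $Z$ for large $k$. Now \eqref{ch3}, Lemma \ref{lem-relax} and \eqref{ch1} give
\[
J_T(u_k)-\ell_k+O(\ell_k^2)\ge\Psi(\sigma_k',v_k')\ge\bar J+\kappa\|y_k'-\bar x\circ\pi_{v_k'}\|_\infty^2\ge\bar J+\kappa\|x_{u_k}-\bar x\|_\infty^2-o(\ell_k).
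\]
This contradicts \eqref{bad}.
\end{proof}

A related equivalence, with the problem in which the state constraint is imposed at all times, is studied in \cite{As23}.

\begin{rem}
Singular multipliers must be excluded. Take $T=2$, $x_0=0\in\R^3$, $U=[-1,1]$ and $f=(1,\chi(x_1)u,0)$, where $\chi\ge0$ is smooth, non-zero and supported in $[0,1/2]$. Let $g=x_3+x_2^2-(x_1-1)^2$, $\phi=-3x_2$ and $\bar u=0$. Then $Z=[0,2]$ and $\Gamma=\{1\}$. Every feasible pair of \eqref{P} has $y_2(T)=0$, so $(\bar u,0)$ solves \eqref{P}. However, a control that gives $x_2(T)=\beta$, with $\beta>0$ small, has cost $-3\beta+2\beta<0=\bar J$.
\end{rem}

\section{Necessary optimality conditions}\label{sec-nec}

\subsection{Critical cone and quadratic form}

Let $\cD$ be the Hilbert space of pairs $d=(\delta u,v)\in L^2(0,T;\R^m\times\R)$ with $\int_0^Tv=0$. For $d\in\cD$, let $\delta x=\delta x_d$ solve
\[
\tfrac{\mathrm d}{\mathrm dt}\delta x=Df[t](\delta x,\delta u)+vf[t],\qquad\delta x(0)=0.
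\]
We set $\theta(t):=\int_0^tv$ and
\[
L_d:=\nabla\phi(\bar x(T))\cdot\delta x(T)+\int_Ov\dd t,\qquad\zeta_d:=\nabla g(\bar x)\cdot\delta x,\qquad N(d):=\big\|\delta x-\theta f[\cdot]\big\|_\infty.
\]
The function $\delta x-\theta f[\cdot]$ is the first-order change of the state in the original time. The map $d\mapsto\zeta_d$ is continuous from $\cD$ to $H^1(0,T)$. The \emph{critical cone} is
\[
\cC:=\left\{d\in\cD\;\middle|\;
\begin{array}{l}
L_d\le0,\qquad\zeta_d\le0\text{ on }\Gamma,\\
Dc_i(\bar u)\delta u\le0\text{ a.e.\ on }\{c_i(\bar u)=0\},\ 1\le i\le l
\end{array}\right\}.
\]
For every multiplier and every $d\in\cD$, relations \eqref{const}, \eqref{kkt} and \eqref{dual} give
\begin{equation}\label{first}
\alpha L_d+\int_\Gamma\zeta_d\dd\mu+\int_0^T\nu\cdot Dc(\bar u)\delta u\dd t=0.
\end{equation}
Consequently, given a normal multiplier, the inequality $L_d\le0$ in the definition of $\cC$ can be replaced by
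\begin{equation}\label{compl}
\zeta_d=0\text{ on }\supp\mu,\qquad\nu_iDc_i(\bar u)\delta u=0\text{ a.e.},\quad1\le i\le l.
\end{equation}
With a multiplier $\lambda$ we associate the continuous quadratic form
\begin{align*}
\Omega[\lambda](d):={}&\alpha D^2\phi(\bar x(T))(\delta x(T))^2+\int_\Gamma D^2g(\bar x)(\delta x)^2\dd\mu\\
&+\int_0^T\Big(D^2H^a[t](\delta x,\delta u)^2+2v\,DH[t](\delta x,\delta u)\Big)\dd t,
\end{align*}
where the Hamiltonians are differentiated with respect to $(x,u)$.

We say that $d$ is \emph{admissible} if it is essentially bounded and $c(\bar u)+\eps_0Dc(\bar u)\delta u\le0$ a.e., for some $\eps_0>0$.

\begin{lem}\label{lem-curve}
Let $d$ be admissible. There are $u_2\in L^\infty$ and, for small $\eps>0$, controls $u_\eps\in\cU$ such that $u_\eps=\bar u+\eps\delta u+\frac{\eps^2}{2}u_2+o(\eps^2)$ in $L^\infty$ and
\begin{equation}\label{u2}
Dc_i(\bar u(t))u_2(t)+D^2c_i(\bar u(t))(\delta u(t))^2=0\qquad\forall i\in I^\delta(t),\text{ for a.e.\ }t.
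\end{equation}
\end{lem}

\begin{proof}
By (H1), the least-norm solution $u_2$ of \eqref{u2} is bounded and measurable. So is the least-norm solution $b$ of $Dc_i(\bar u(t))b(t)=-1$, $i\in I^\delta(t)$. For $\eta\in[0,1]$, let $u:=\bar u+\eps\delta u+\frac{\eps^2}2u_2+\eps^2\eta b$. Taylor's formula gives, for $i\in I^\delta(t)$,
\[
c_i(u)\le c_i(\bar u)+\eps Dc_i(\bar u)\delta u-\eps^2\eta+\eps^2\eta_\eps,
\]
where $0\le\eta_\eps\to0$ does not depend on $t$ or $\eta$. With $\eta=\eta_\eps$ and $\eps\le\eps_0$, the right-hand side is nonpositive. For the other indices, $c_i(\bar u(t))<-\delta$, so $c_i(u(t))\le0$ for small $\eps$.
\end{proof}

\subsection{Case of an arbitrary contact set}

\begin{thm}\label{thm-gen}
Assume {\rm(H1)}, and let $\bar u$ be a local minimum of \eqref{TC} with modulus $\kappa\ge0$. Let $d\in\cC$ be admissible, and let $w\in C([0,T])$ satisfy
\begin{equation}\label{env}
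\bar g+\eps\zeta_d\le\tfrac{\eps^2}{2}w+o(\eps^2)\qquad\text{uniformly on $Z$, as }\eps\downarrow0.
\end{equation}
Then there is a multiplier $\lambda=(\alpha,\mu)$ such that
\[
\Omega[\lambda](d)+\int_\Gamma w\dd\mu\ge2\alpha\kappa N(d)^2.
\]
In particular, taking $d=0$ and $w=0$, a multiplier exists.
\end{thm}

\begin{proof}
Let $u_\eps$ be given by Lemma \ref{lem-curve}. Expanding \eqref{sysy}, we have $y_{u_\eps,\eps v}=\bar x+\eps\delta x+\frac{\eps^2}2x_2+o(\eps^2)$ uniformly, where $x_2(0)=0$ and
\[
\dot x_2=D_xf[t]x_2+D_uf[t]u_2+D^2f[t](\delta x,\delta u)^2+2v\,Df[t](\delta x,\delta u).
\]
Define
\begin{align*}
q_0&:=\tfrac12\big(\nabla\phi(\bar x(T))\cdot x_2(T)+D^2\phi(\bar x(T))(\delta x(T))^2\big)-\kappa N(d)^2,\\
q&:=\tfrac12\big(\nabla g(\bar x)\cdot x_2+D^2g(\bar x)(\delta x)^2+w\big).
\end{align*}
Suppose that a variation $\xi$ satisfies $q_0+L_\xi<0$ and $q+\zeta_\xi<0$ on $\Gamma$. Along a sequence $\eps\downarrow0$, apply Lemma \ref{lem-mix} to $(u_\eps,\eps v)$ with weights $\eps^2$. We obtain pairs $(\sigma_\eps',v_\eps')$ with trajectories $y_\eps'$. By \eqref{env} and $L_d\le0$,
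\begin{align}
g(y_\eps')&\le\eps^2(q+\zeta_\xi)+o(\eps^2)\quad\text{on }Z,\notag\\
\Psi(\sigma_\eps',v_\eps')&\le\bar J+\eps^2\big(\kappa N(d)^2+q_0+L_\xi\big)+o(\eps^2).\label{upper}
\end{align}
For small $\eps$, the first inequality gives $g(y_\eps')<0$ on a fixed neighborhood of $\Gamma$ in $Z$. Uniform convergence gives the same on the rest of $Z$. Moreover, at each $s$ where $\bar x$ is differentiable with derivative $f[s]$,
\[
\eps^{-1}\big(y_\eps'(s)-\bar x(\pi_{v_\eps'}(s))\big)\to\delta x(s)-\theta(s)f[s].
\]
Hence $\liminf\eps^{-1}\|y_\eps'-\bar x\circ\pi_{v_\eps'}\|_\infty\ge N(d)$. Proposition \ref{prop-easy} and Lemma \ref{lem-relax} now give $\Psi(\sigma_\eps',v_\eps')\ge\bar J+\eps^2\kappa N(d)^2-o(\eps^2)$, which contradicts \eqref{upper}.

By Lemma \ref{lem-sep}(i), some multiplier therefore satisfies $\alpha q_0+\int q\dd\mu\ge0$. By \eqref{kkt} and \eqref{u2}, we have $p\cdot D_uf[t]u_2=\nu\cdot D^2c(\bar u)(\delta u)^2$. Applying \eqref{dual} to $x_2$, we find
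\[
2\Big(\alpha q_0+\int_\Gamma q\dd\mu\Big)=\Omega[\lambda](d)+\int_\Gamma w\dd\mu-2\alpha\kappa N(d)^2,
\]
which ends the proof.
\end{proof}

\subsection{Case of regular contacts}

Under (H2), the function $\zeta_d$ can be prescribed near the contact set.

\begin{lem}\label{lem-R}
Assume {\rm(H2)}. There is a continuous linear map $R:H^1(0,T)\to\cD$ such that, for every $\psi$, the direction $d=R\psi$ satisfies
\[
\zeta_d=\psi\ \text{ on a neighborhood of }\Gamma,\qquad Dc_i(\bar u(t))\delta u(t)=0\quad\forall i\in I^\delta(t),\text{ for a.e.\ }t.
\]
If $\psi$ is Lipschitz continuous, then $R\psi$ is admissible.
\end{lem}

\begin{proof}
If $\Gamma$ is empty, take $R=0$. Otherwise, choose finitely many disjoint intervals $[s_j,t_j]\subset(0,T)\cap\{|\bar g|\le\delta\}$ whose interiors cover $\Gamma$. Choose smooth functions $\chi_j$ that vanish near $\Gamma$ and satisfy $\chi_j(s_j)=1$. For every direction,
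\[
\dot\zeta_d=B(t)\delta x+\nabla g(\bar x)\cdot\big(D_uf[t]\delta u+vf[t]\big),
\]
where $B(t)z:=D^2g(\bar x)(f[t],z)+\nabla g(\bar x)\cdot D_xf[t]z$. We construct $d$ forward in time. On $[s_j,t_j]$, we use the feedback
\[
(\delta u,v)=\Big(\dot\psi-B(t)\delta x+\big(\zeta_d(s_j)-\psi(s_j)\big)\dot\chi_j\Big)(e,e_0).
\]
Before and between these intervals, we take $d=0$. After the last one, we take $\delta u=0$ and let $v$ be the constant for which $\int_0^Tv=0$.

The closed-loop equation for $\delta x$ is linear with bounded coefficients. Thus $d$ depends linearly and continuously on $\psi$, and it is bounded when $\dot\psi$ is. By \eqref{H2}, the condition on $\delta u$ holds, and $\zeta_d-\psi=(\zeta_d(s_j)-\psi(s_j))\chi_j$ on $[s_j,t_j]$. Finally, a bounded direction with $Dc_i(\bar u)\delta u=0$ for $i\in I^\delta(t)$ is admissible.
\end{proof}

\begin{prop}\label{prop-unique}
Under {\rm(H1)} and {\rm(H2)}, there is no singular multiplier, and there is at most one normal multiplier.
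\end{prop}

\begin{proof}
Identity \eqref{first} with $d=R\psi$ reads
\begin{equation}\label{mu}
\int_\Gamma\psi\dd\mu=-\alpha L_{R\psi}\qquad\forall\psi\in H^1(0,T).
\end{equation}
Thus $\alpha$ determines $\mu$, and $\alpha=0$ forces $\mu=0$.
\end{proof}

\begin{thm}\label{thm-reg}
Assume {\rm(H1)} and {\rm(H2)}, and let $\bar u$ be a local minimum of \eqref{TC} with modulus $\kappa\ge0$. Then:
\begin{itemize}
\item[\rm(i)] there is a unique normal multiplier $\lambda=(1,\mu)$, and every multiplier is a positive multiple of it;
\item[\rm(ii)] $\bar x$ has a finite structure, and $\mu$ has an atom at each junction time;
\item[\rm(iii)] $\Omega[\lambda](d)\ge2\kappa N(d)^2$ for all $d\in\cC$.
\end{itemize}
\end{thm}

\begin{proof}
Item (i) follows from Theorem \ref{thm-gen} and Proposition \ref{prop-unique}.

(ii) Given a smooth function $\psi$, let $d:=-R\psi$, let $u_\eps$ be given by Lemma \ref{lem-curve}, and set $y_\eps:=y_{u_\eps,\eps v}$. By Lemma \ref{lem-R} and \eqref{mu},
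\begin{equation}\label{push}
g(y_\eps)=\bar g-\eps\psi+O(\eps^2)\ \text{ near }\Gamma,\qquad\Psi(u_\eps,\eps v)=\bar J+\eps\int_\Gamma\psi\dd\mu+O(\eps^2).
\end{equation}
Let $M_0>0$ be a Lipschitz constant of $\bar g$, and let $t_0\in(0,T)$ be an endpoint of a component of $O$. Take $\psi(t)=\exp(-j(t-t_0)^2)$ with $j\ge1$. For small $\eps$, we have $g(y_\eps)\le0$ on $Z$, and also on a subinterval of $O$ adjacent to $t_0$ of length $\eps/M_0-O(\eps^2)$. By \eqref{Jchange} and local optimality,
\[
\bar J\le J_T(u_\eps\circ\pi_{\eps v}^{-1})\le\Psi(u_\eps,\eps v)-\eps/M_0+O(\eps^2).
\]
Hence $\int\psi\dd\mu\ge1/M_0$, and letting $j\to\infty$ gives $\mu(\{t_0\})\ge1/M_0$. Since $\mu$ is finite, $O$ has finitely many components.

It remains to exclude an isolated point $t_0$ of $Z$. Such a point lies in $\Gamma$ and is an endpoint of a component of $O$, so $\mu(\{t_0\})>0$. Given $\eta>0$, take a smooth $\psi$ with $\psi(t_0)=-1$ and $\psi=\eta$ on $\Gamma\setminus\{t_0\}$. For small $\eps$, we have $g(y_\eps)\le0$ on the compact set $Z\setminus\{t_0\}$. By \eqref{Jchange}, it follows that $\bar J\le\Psi(u_\eps,\eps v)$. Then \eqref{push} gives $\mu(\{t_0\})\le\eta\mu(\Gamma)$, which is false for small $\eta$.

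(iii) Let $d\in\cC$. We approximate it by admissible critical directions for which $w=0$ can be used in \eqref{env}. Let $\delta u^k:=\delta u$ at the times where $|\delta u|\le k$ and no $c_i(\bar u)$ belongs to $(-1/k,0)$, and let $\delta u^k:=0$ elsewhere. Choose $v^k\in V$ tending to $v$ in $L^2$. Then $d^k:=(\delta u^k,v^k)\to d$ in $\cD$, and $\zeta_{d^k}$ is Lipschitz continuous.

We have $\zeta_d\le0$ on $\Gamma$ and, by \eqref{compl}, $\zeta_d=0$ on $\supp\mu$. For $\eta>0$, the function $\operatorname{sign}(\zeta_d)(|\zeta_d|-\eta)^+$ is thus nonpositive near $\Gamma$ and zero near $\supp\mu$. Its derivative is $\dot\zeta_d\one_{\{|\zeta_d|>\eta\}}$, so it tends to $\zeta_d$ in $H^1$ as $\eta\downarrow0$. By mollification, we get smooth functions $\psi^k\to\zeta_d$ in $H^1$, each of them nonpositive near $\Gamma$ and zero on $\supp\mu$. Set
\[
\hat d^k=(\delta\hat u^k,\hat v^k):=d^k+R(\psi^k-\zeta_{d^k}).
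\]
Then $\hat d^k$ is bounded, $\hat d^k\to d$, and $\zeta_{\hat d^k}=\psi^k$ near $\Gamma$.

Where $c_i(\bar u)=0$, the quantity $Dc_i(\bar u)\delta\hat u^k$ equals either $Dc_i(\bar u)\delta u$ or $0$. Where $-\min(\delta,1/k)<c_i(\bar u)<0$, it vanishes. Hence $\hat d^k$ is admissible, and it belongs to $\cC$ by \eqref{compl}. Since $\zeta_{\hat d^k}\le0$ near $\Gamma$, we have $\bar g+\eps\zeta_{\hat d^k}\le0$ on $Z$ for small $\eps$. Theorem \ref{thm-gen} with $w=0$ and item (i) give $\Omega[\lambda](\hat d^k)\ge2\kappa N(\hat d^k)^2$. Both sides are continuous on $\cD$, and we let $k\to\infty$.
\end{proof}

\begin{rem}
{\rm(i)} In the transverse case of \cite{BP}, Theorem \ref{thm-reg} applies by Remark \ref{rem-H2}. Here $\mu$ consists of atoms of masses $\gamma_j$ at the times $\bar\tau_j$, and $p(\bar\tau_j^-)-p(\bar\tau_j^+)=\gamma_j\nabla g(\bar x(\bar\tau_j))$. (The arXiv version of \cite{BP} displays this jump with the opposite sign, but the computation in the proof of its Lemma 4.2 gives the present one.) For $v\in V_0$ and $\delta\tau_j:=\theta(\bar\tau_j)$, the form $\Omega$ is that of \cite{BP}. The cone of \cite{BP} is the part of $\cC$ where $v\in V_0$ and $Dc_i(\bar u)\delta u=0$ for all active constraints.

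{\rm(ii)} Theorem \ref{thm-reg} remains true if $U$ is only closed and $\bar u$ is bounded. Indeed, one can add the inactive constraint $|u|^2\le j$ for every large integer $j$, and by \eqref{mu} the multiplier does not depend on $j$.
\end{rem}

\section{Sufficient optimality conditions}\label{sec-suff}

\subsection{Strong optimality}

We denote by $\Lambda^+$ the set of normal multipliers with the following two properties.
\begin{itemize}
\item[(L1)] There is $\kappa_0>0$ such that $H(\bar x(t),p(t),u)\ge H[t]+\kappa_0|u-\bar u(t)|^2$ for a.e.\ $t$ and all $u\in U$.
\item[(L2)] For a.e.\ $t$, one has $D^2_{uu}H^a[t](\omega)^2\ge0$ for all $\omega\in\R^m$ such that $Dc_i(\bar u(t))\omega=0$ whenever $\nu_i(t)>0$.
\end{itemize}
Condition (L2) is automatic if $f$ is affine in $u$ and the $c_i$ are convex. It also follows from \eqref{min} if $\nu_i>0$ a.e.\ on $\{c_i(\bar u)=0\}$ for all $i$. When $\bar x$ has a finite structure, we set
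\[
\cC_0:=\{(\delta u,v)\in\cC\;;\;v\in V_0\}.
\]
The next result does not use (H2).

\begin{thm}\label{thm-suff}
Assume that {\rm(H1)} holds, that $\bar x$ has a finite structure, and that $\Lambda^+$ is non-empty. Suppose that for each $d\in\cC_0\setminus\{0\}$ there is $\lambda\in\Lambda^+$ with $\Omega[\lambda](d)>0$. Then $\bar u$ is a strong minimum of \eqref{TC} with a positive modulus.
\end{thm}

\begin{proof}
Otherwise, there are $u_k\in\cU$ whose trajectories $x_k$ tend uniformly to $\bar x$ and such that
\begin{equation}\label{contra}
J_T(u_k)<\bar J+\tfrac1k\|x_k-\bar x\|_\infty^2.
\end{equation}

\emph{Step 1: first estimates.} The derivatives $\dot x_k$ are bounded, so they converge weakly-$*$ to $\dot{\bar x}$. For any element of $\Lambda^+$, condition (L1) gives
\[
\kappa_0\|u_k-\bar u\|_2^2\le\int_0^Tp\cdot\big(f(\bar x,u_k)-f[t]\big)\dd t=\int_0^Tp\cdot(\dot x_k-\dot{\bar x})\dd t+o(1)\to0.
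\]
Lemma \ref{lem-chord} thus provides $v_k$, $S_k$, $\sigma_k$, $\ell_k$ and $y_k$. Set
\[
\delta u_k:=(u_k\circ\pi_{v_k}-\bar u)\one_{S_k^c},\quad d_k:=(\delta u_k,v_k),\quad\rho_k^2:=\|\delta u_k\|_2^2+\|v_k\|_\infty^2,\quad z_k:=y_k-\bar x.
\]
Then $\rho_k\to0$. Outside $S_k$ we have $\sigma_k=\bar u+\delta u_k$, and $|S_k|\le2\ell_k$. Gronwall's lemma and Taylor's formula give
\begin{equation}\label{est}
\|z_k\|_\infty=O(\rho_k+\ell_k),\qquad\|z_k-\delta x_{d_k}\|_\infty=O(\rho_k^2+\ell_k).
\end{equation}
By \eqref{ch1} and the Lipschitz continuity of $\bar x$, we also have $\|x_k-\bar x\|_\infty=O(\rho_k+\ell_k)$.

\emph{Step 2: expansion of the Lagrangian.} Let $\lambda\in\Lambda^+$ be arbitrary. By \eqref{ch2}, \eqref{ch3} and \eqref{contra},
\begin{equation}\label{Eup}
E_k:=\Psi(\sigma_k,v_k)-\bar J+\int_\Gamma g(y_k)\dd\mu\le-\ell_k+o(\rho_k^2+\ell_k).
\end{equation}
We expand $\phi$ and $g$, apply \eqref{dual} to $z_k$, and use $\int_Ov_k=-\int_0^Tv_kH[s]\dd s$, which follows from \eqref{const}. This yields
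\begin{align*}
E_k={}&\tfrac12D^2\phi(\bar x(T))(z_k(T))^2+\tfrac12\int_\Gamma D^2g(\bar x)(z_k)^2\dd\mu+o(\|z_k\|_\infty^2)\\
&+\int_0^T\Big((1+v_k)\big(H(y_k,p,\sigma_k)-H[s]\big)-D_xH[s]z_k\Big)\dd s.
\end{align*}
Let $h_k:=H(\bar x,p,\sigma_k)-H[s]$, which is nonnegative by \eqref{min}, and define $r_k$ by
\[
H(y_k,p,\sigma_k)-H[s]=h_k+D_xH[s]z_k+D^2_{xu}H[s](z_k,\delta u_k)+\tfrac12D^2_{xx}H[s](z_k)^2+r_k.
\]
On $S_k$ we have $r_k=O(|z_k|)$, so $\int_{S_k}|r_k|=o(\ell_k)$. Outside $S_k$,
\[
|r_k|\le\varpi(|z_k|+|\delta u_k|)\,(|z_k|+|\delta u_k|)\,|z_k|,
\]
where $\varpi$ is a bounded modulus of continuity. The first factor tends to $0$ in $L^2$. By the Cauchy--Schwarz inequality, $\|r_k\|_1=o(\rho_k^2+\ell_k)$. Using \eqref{est} to replace $z_k$ by $\delta x_{d_k}$, we obtain
\begin{equation}\label{Eexp}
E_k=\int_0^T(1+v_k)h_k\dd s+\tfrac12Q(d_k)+o(\rho_k^2+\ell_k),
\end{equation}
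where
\begin{align*}
Q(d):={}&D^2\phi(\bar x(T))(\delta x(T))^2+\int_\Gamma D^2g(\bar x)(\delta x)^2\dd\mu\\
&+\int_0^T\Big(D^2_{xx}H[s](\delta x)^2+2D^2_{xu}H[s](\delta x,\delta u)+2v\,D_xH[s]\delta x\Big)\dd s.
\end{align*}
Since $Q(d_k)=O(\rho_k^2)$, relations \eqref{Eup} and \eqref{Eexp} imply $\ell_k+\int h_k=O(\rho_k^2)$. In particular $\rho_k>0$ for large $k$, because $\rho_k=\ell_k=0$ would give $u_k=\bar u$, contrary to \eqref{contra}. We conclude that, for every $\lambda\in\Lambda^+$,
\begin{equation}\label{key}
\limsup_{k\to\infty}\Big(\frac{2}{\rho_k^2}\int_0^Th_k\dd s+Q(d_k/\rho_k)\Big)\le0.
\end{equation}

\emph{Step 3: the limit direction.} Along a subsequence, $\delta u_k/\rho_k\rightharpoonup\delta u$ in $L^2$, and $v_k/\rho_k\to v$ in the finite-dimensional space $V_0$. Let $d:=(\delta u,v)$. Then $\delta x_{d_k}/\rho_k\to\delta x_d$ uniformly, so $Q(d_k/\rho_k)\to Q(d)$. By \eqref{est}, also $z_k/\rho_k\to\delta x_d$ uniformly.

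Dividing by $\rho_k$, we deduce $\zeta_d\le0$ on $\Gamma$ from \eqref{ch2}, and $L_d\le0$ from \eqref{ch3} and \eqref{contra}. On $\{c_i(\bar u)=0\}$, the inequality $c_i(\bar u+\delta u_k)\le0$ gives $Dc_i(\bar u)\delta u_k\le O(|\delta u_k|^2)$. As $|\delta u_k|^2/\rho_k\to0$ in $L^1$, we get $Dc_i(\bar u)\delta u\le0$ a.e.\ on this set. Thus $d\in\cC_0$.

If $d=0$, then $\|\delta u_k\|_2/\rho_k\to1$ and $Q(d_k/\rho_k)\to0$. Since $\int h_k\ge\kappa_0\|\delta u_k\|_2^2$ by (L1), this contradicts \eqref{key}. Hence $d\ne0$, and we now fix $\lambda\in\Lambda^+$ with $\Omega[\lambda](d)>0$. By \eqref{kkt} and \eqref{compl}, we have $D_uH[s]\delta u=0$ a.e., so that
\[
\Omega[\lambda](d)=Q(d)+\int_0^TD^2_{uu}H^a[s](\delta u)^2\dd s.
\]
To contradict \eqref{key}, it is therefore enough to prove that
\begin{equation}\label{lsc}
\liminf_{k\to\infty}\frac2{\rho_k^2}\int_0^Th_k\dd s\ge\int_0^TD^2_{uu}H^a[s](\delta u)^2\dd s.
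\end{equation}

\emph{Step 4: proof of \eqref{lsc}.} Let $\beta>0$ and $P_s(\omega):=\sum_{i:\,\nu_i(s)>0}|Dc_i(\bar u(s))\omega|^2$. By (H1), the squared distance from $\omega$ to $\ker P_s$ is at most $\delta^{-2}P_s(\omega)$. We decompose $\omega$ along $\ker P_s$ and its orthogonal complement. By (L2) and Young's inequality, there is $M_\beta>0$ such that
\[
G_s(\omega):=D^2_{uu}H^a[s](\omega)^2+\beta|\omega|^2+M_\beta P_s(\omega)\ge0\qquad\text{for a.e.\ $s$ and all $\omega$}.
\]
Let $A$ be the set of times at which no $\nu_i$ belongs to $(0,\beta)$, and let $A_k:=A\cap\{|\delta u_k|^2\le\rho_k\}$. Then $|A\setminus A_k|\le\rho_k$, hence $\one_{A_k}\delta u_k/\rho_k\rightharpoonup\one_A\delta u$.

We have $h_k\ge H(\bar x,p,\bar u+\delta u_k)-H[s]$ a.e.: equality holds outside $S_k$, and the right-hand side vanishes on $S_k$. By \eqref{kkt}, uniformly on $A_k$,
\[
2h_k\ge D^2_{uu}H^a[s](\delta u_k)^2+2\sum_i\nu_i\,|c_i(\bar u+\delta u_k)|-o(1)|\delta u_k|^2.
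\]
If $s\in A_k$ and $\nu_i(s)>0$, then $\nu_i(s)\ge\beta$ and $c_i(\bar u(s))=0$, so $|c_i(\bar u+\delta u_k)|=O(\rho_k^{1/2})$. For large $k$, it follows that
\[
2\nu_i\,|c_i(\bar u+\delta u_k)|\ge M_\beta|c_i(\bar u+\delta u_k)|^2\ge M_\beta|Dc_i(\bar u)\delta u_k|^2-o(1)|\delta u_k|^2.
\]
Since $h_k\ge0$ outside $A_k$, we obtain
\[
\frac2{\rho_k^2}\int_0^Th_k\dd s\ge\int_0^TG_s(\one_{A_k}\delta u_k/\rho_k)\dd s-\beta-o(1).
\]
A nonnegative continuous quadratic form on $L^2$ is weakly lower semicontinuous. The left-hand side of \eqref{lsc} is thus at least
\[
\int_AG_s(\delta u)\dd s-\beta\ge\int_AD^2_{uu}H^a[s](\delta u)^2\dd s-\beta.
\]
As $\beta\downarrow0$, the set $A$ increases to a set of full measure, and \eqref{lsc} follows.
\end{proof}

\subsection{Characterization of quadratic growth}

\begin{thm}\label{thm-nogap}
Assume {\rm(H1)} and {\rm(H2)}, and let $\lambda$ be a normal multiplier satisfying {\rm(L1)} and {\rm(L2)}. The following properties are equivalent:
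\begin{itemize}
\item[\rm(a)] $\bar u$ is a strong minimum of \eqref{TC} with a positive modulus;
\item[\rm(b)] $\bar u$ is a local minimum of \eqref{TC} with a positive modulus;
\item[\rm(c)] $\bar x$ has a finite structure, and $\Omega[\lambda](d)>0$ for all $d\in\cC_0\setminus\{0\}$.
\end{itemize}
\end{thm}

\begin{proof}
Clearly (a) implies (b), and (c) implies (a) by Theorem \ref{thm-suff}. Assume (b). By Theorem \ref{thm-reg}, the structure is finite and $\Omega[\lambda]\ge2\kappa N^2$ on $\cC$, with $\kappa>0$. Let $d\in\cC_0$ satisfy $\Omega[\lambda](d)\le0$. Then $N(d)=0$, that is, $\delta x=\theta f[\cdot]$ a.e.

Suppose that $\theta(\bar\tau_j)\ne0$ for some $j$. Near $\bar\tau_j$, the function $f[\cdot]$ then coincides a.e.\ with the continuous function $F:=\delta x/\theta$. Since $\mu$ has an atom at $\bar\tau_j$, relation \eqref{compl} gives $\zeta_d(\bar\tau_j)=0$, that is, $\nabla g(\bar x(\bar\tau_j))\cdot F(\bar\tau_j)=0$. The jump of $p$ at $\bar\tau_j$ is a multiple of $\nabla g(\bar x(\bar\tau_j))$, so $p\cdot F$ has equal one-sided limits there. This contradicts \eqref{const}, because $\one_O$ jumps at $\bar\tau_j$.

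The piecewise affine function $\theta$ thus vanishes at all its nodes, whence $v=0$ and $\delta x=0$. By (L1), the point $\bar u(t)$ minimizes $u\mapsto H(\bar x(t),p(t),u)-\kappa_0|u-\bar u(t)|^2$ over $U$. By \eqref{compl}, $\delta u(t)$ is a critical direction of this finite-dimensional problem, whose active gradients are independent. Its second-order necessary condition reads $D^2_{uu}H^a[t](\delta u(t))^2\ge2\kappa_0|\delta u(t)|^2$. Therefore $0\ge\Omega[\lambda](d)\ge2\kappa_0\|\delta u\|_2^2$, and $d=0$.
\end{proof}

\section{Examples}\label{sec-ex}

\subsection{Case of an exit after a boundary arc}

Let $T=5/2$, $x_0=(-1/2,0)$, $U=\{u\in\R^2\;;\;u_1^2-u_2\le0,\ u_2-4\le0\}$ and, for a parameter $k\in\R$,
\[
f(x,u)=(u_1,\,u_2-2x_1),\qquad g(x)=x_1,\qquad\phi(x)=x_2-x_1+\tfrac k2\big(x_1-\tfrac38\big)^2.
\]
Let $\bar u_1$ be equal to $1-t$ on $(0,1)$, to $0$ on $(1,2)$ and to $3-t$ on $(2,T)$, and let $\bar u_2=\bar u_1^2$. Then $\Gamma=[1,2]$, $O=(2,T]$ and $\bar x_1(T)=3/8$. The trajectory reaches the boundary tangentially and slides along it, so \cite{BP} does not apply. Condition (H1) holds, and (H2) holds with $e=(1,2\bar u_1)$ and $e_0=0$.

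Let $\mu$ be twice the Lebesgue measure of $[1,2]$ plus an atom of mass $2$ at $t=2$, and let $\alpha=1$. Then $p=(-2\bar u_1,1)$, $\nu=(1,0)$, $H[t]+\one_O=0$, and
\[
H(\bar x,p,u)-H[t]=(u_1-\bar u_1)^2+(u_2-u_1^2).
\]
Hence $\lambda=(1,\mu)$ is a multiplier, and it satisfies (L1) and (L2).

The cone $\cC$ is defined by $\delta u_2=2\bar u_1\delta u_1$ and $\delta x_1=0$ on $[1,2]$. On this cone,
\[
\Omega[\lambda](d)=k\,\delta x_1(T)^2+\int_0^T\big(2\delta u_1^2-4v\,\delta x_1\big)\dd t.
\]
Set $z:=\delta x_1-\theta\bar u_1$. The integrand vanishes on $(1,2)$. On the other two intervals, $\delta u_1=\dot z-\theta$ and the integrand equals $2\dot z^2-\frac{\mathrm d}{\mathrm dt}(4\theta z+2\theta^2\bar u_1)$. Since $z(0)=z(1)=0$ and $z(2^+)=-\theta(2)$,
\[
\Omega[\lambda](d)=2\int_0^1\dot z^2\dd t+2\int_2^T\dot z^2\dd t-2z(2^+)^2+kz(T)^2.
\]
An element of $\cC_0$ is determined by $z$, whose restrictions range freely over $H^1_0(0,1)$ and $H^1(2,T)$. For given $z(2^+)=a$ and $z(T)=b$, the least value of the form is
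\[
4(b-a)^2-2a^2+kb^2=2(a-2b)^2+(k-4)b^2.
\]
By Theorem \ref{thm-nogap}, $\bar u$ is a strong minimum with a positive modulus if and only if $k>4$. By Theorem \ref{thm-reg}, it is not a local minimum if $k<4$.

\subsection{Case of a transverse crossing}\label{sec-ex2}

Let $T=3$, $x_0=0\in\R^3$, $c(u)=u^2-1$ and
\[
f(x,u)=(1,\,u,\,(x_1-1)u),\qquad g(x)=x_1-2,\qquad\phi(x)=x_3-(x_2+1)^2.
\]
Take $\bar u=1$ on $(0,1)$ and $\bar u=-1$ on $(1,3)$. There is a single transverse crossing, at $t=2$. The unit mass at $t=2$ defines a normal multiplier $\lambda$, with $p_2=0$ and $p_3=1$. In the cone of \cite{BP}, one has $\delta u=0$ and $\delta\tau=\delta x_1(2)=0$. That cone is trivial, so $\bar u$ satisfies all the necessary conditions of \cite{BP}.

Now take $\delta u=0$ and any $v\in V$ with $\theta(1)=1$ and $\theta(2)=0$. Then $\delta x_1=\theta$ and $\delta x_2(T)=2$. This direction belongs to $\cC$, and
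\[
\Omega[\lambda](d)=-8+\int_0^32\bar u\,\theta\dot\theta\dd t=-6.
\]
Theorem \ref{thm-reg} shows that $\bar u$ is not a local minimum.

\section{Conclusion}

Second-order necessary conditions for the time crisis problem hold without any assumption on the crossings. Under (H1), (H2), (L1) and (L2), the same quadratic form characterizes strong optimality with quadratic growth, with no bound on the number of crises of the competitors.

Some cases remain outside this characterization. Condition (L1) excludes singular arcs and ordinary bang-bang switchings, and (H2) excludes tangential contacts at which the control does not act on the normal velocity. If the structure is finite and there is no singular multiplier, Theorem \ref{thm-exact} still reduces these cases to the smooth problem \eqref{P}. For trajectories that start or end on the boundary of $K$, we only have the necessary conditions of Theorem \ref{thm-gen}. The infinite horizon problem is not treated here.

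\end{document}
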